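\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Tcap}{T_{\mathrm{cap}}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{A Short Proof of Capture for Self-triggered Pursuit\\ with Uncertain Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers a unit-speed pursuer in the plane that chases an evader of speed at most $\nu<1$. The pursuer chooses when to sample the evader's position, and each sample may be wrong by up to $\beta$ times the measured separation. Aleem, Nowzari and Pappas designed a self-triggered policy for this problem. They showed that, for $\beta$ below an explicit threshold, it has no Zeno behavior and reaches any positive capture radius with finitely many samples. We give a short, self-contained proof of this result, including their update duration, their sample bounds and, for exact samples, their bound on the time-to-capture. One completed square replaces the constrained optimization on which the original analysis rests, and the triangle inequality does the rest. The same square shows that their threshold can be raised: the policy captures the evader whenever $\beta<\sqrt{1-\nu^2}$, which is the whole range in which its update duration is positive.
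\end{abstract}

\section{Introduction}

In this paper we revisit a pursuit-evasion problem in which a faster pursuer sees the evader only at isolated times, and only approximately. After each observation the pursuer runs straight toward the reported position. It observes again at the first moment when it can no longer be sure that the separation is falling. The question is whether this rule leads to capture, or whether the observations can accumulate while the evader is still at large.

\paragraph{Literature review:}
Pursuit with continuous, exact information is classical~\cite{Isaacs}, and self-triggered control is surveyed in~\cite{HJT}. The policy studied here is due to Aleem, Nowzari and Pappas, who treated exact samples in~\cite{ANPcdc} and noisy samples in~\cite{ANP}. The main results of~\cite{ANP} are capture with finitely many exact samples (Theorem~3.2 there) and, for noisy samples, absence of Zeno behavior (Theorem~4.1 there) together with a bound on the number of samples. Most of the work lies in computing the update duration. For exact samples this is done by maximizing over three variables in turn, dropping a constraint, solving for the zero of the relaxed value, and returning to check feasibility. For noisy samples the formula is stated by analogy with that computation.

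Three other works are close to ours. Maity~\cite{Maity} records the exact-sample duration in factored form. He also shows, by the triangle inequality, that a different policy, which runs all the way to the last exact sample, satisfies a better sample bound. Maity, Von Moll, Shishika and Dorothy~\cite[Lemma~2]{MVSD} use the fact that the separation must fall while the evader is within an angle $\arccos\nu$ of the pursuer's heading. That cone is the picture behind our computation. Klein and Suri~\cite[Theorem~3]{KS} study continuous sensing with errors proportional to the true separation. In our normalization, they show that a relative error of at most $\sqrt{1-\nu^2}$ allows the pursuer to keep the separation from growing. We know of no other proof of the noisy-sample results of~\cite{ANP}.

\paragraph{Contribution:}
We obtain the update duration, for exact and noisy samples at once, from the single identity~\eqref{eq:square}. No stationary point is computed and no relaxation has to be justified. The duration comes out as a linear function of the measured separation and the error bound, so the monotonicity and positivity properties that~\cite{ANP} reads from a plot or leaves to the reader become immediate. Both main theorems of~\cite{ANP}, with their constants, then follow in a few lines (Theorem~\ref{thm:main}). The contraction step in those lines is the triangle-inequality estimate of~\cite{ANP}, which we reprove. The time-to-capture needs no summation of a series.

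The identity also gives a rate at which the true separation falls. Integrating it proves capture for every relative error $\beta<\sqrt{1-\nu^2}$ (Theorem~\ref{thm:all}). For $\nu=1/2$, this raises the tolerable relative error from about $0.134$ to about $0.866$. Our proofs use no result from the works cited above. We do not discuss the variant with memory in~\cite[Section~5]{ANP}.

\paragraph{Organization:}
Section~\ref{se:problem} sets up the model. Section~\ref{se:law} contains the complete proof of the results of~\cite{ANP} described above. Section~\ref{se:error} extends the range of errors.

\paragraph{Notation:}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $B(x,\rho)$ for the closed disk with center $x$ and radius $\rho$. Throughout, $\nu\in[0,1)$ and $\mu=\sqrt{1-\nu^2}$.

\section{Problem statement}\label{se:problem}

The pursuer $r_p(t)\in\real^2$ moves with speed $1$. The evader $r_e(t)\in\real^2$ follows an arbitrary $\nu$-Lipschitz path. Let $z=r_e-r_p$ and $D=\|z\|$. Given a capture radius $\epsilon$ with $0<\epsilon<D(0)$, the time-to-capture $\Tcap$ is the first time at which $D\le\epsilon$.

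At sampling times $0=t_0<t_1<\cdots$ the pursuer receives an estimate $\hr_e^k$ of the evader's position and an error bound $\gamma_k$. Write $D_k=D(t_k)$ for the true separation and $\hD_k=\|\hr_e^k-r_p(t_k)\|$ for the measured one. We assume that, for a fixed $\beta\in[0,\mu)$,
\begin{equation}\label{eq:noise}
\|r_e(t_k)-\hr_e^k\|\le\gamma_k\le\beta\hD_k .
\end{equation}
Exact sampling is the case $\beta=0$, and the relative error model of~\cite{ANP} is the case $\gamma_k=\beta\hD_k$. By~\eqref{eq:noise},
\begin{equation}\label{eq:compare}
(1-\beta)\hD_k\le D_k\le(1+\beta)\hD_k .
\end{equation}
In particular $\hD_k>0$ before capture. From $t_k$ to $t_{k+1}$ the pursuer holds the velocity $u_k=(\hr_e^k-r_p(t_k))/\hD_k$; we call this interval a \emph{hold}. During it the evader stays within $\gamma_k+\nu\tau$ of $\hr_e^k$, where $\tau=t-t_k$, and so
\begin{equation}\label{eq:disk}
z(t_k+\tau)\in B_k(\tau):=B\bigl((\hD_k-\tau)u_k,\ \gamma_k+\nu\tau\bigr).
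\end{equation}

Let $R=D^2/2$. Almost everywhere on the hold, $\dot R=\ip{z}{\dot r_e-u_k}$. The largest value of $\ip{z}{\dot r_e}$ over $\|\dot r_e\|\le\nu$ is $\nu\|z\|$. Hence the worst case of $\dot R$ that is consistent with the sample is the continuous function
\begin{equation}\label{eq:g}
g_k(\tau)=\max_{z\in B_k(\tau)}\bigl(\nu\|z\|-\ip{z}{u_k}\bigr).
\end{equation}
The self-triggered policy of~\cite{ANP} is
\begin{equation}\label{eq:policy}
t_{k+1}=t_k+\phi_k,\qquad \phi_k=\inf\{\tau>0: g_k(\tau)=0\}.
\end{equation}
It exhibits \emph{Zeno behavior} if it calls for infinitely many samples in a bounded time before capture. Our aim is to exclude this and to bound the number of samples needed for capture.

\section{Analysis of the Self-triggered Update Law}\label{se:law}

\subsection{The Update Duration}

The separation must fall while $z$ lies in the cone $\ip{z}{u_k}>\nu\|z\|$. The largest open disk about $cu_k$ inside this cone has radius $\mu c$. The hold should therefore end when $\gamma_k+\nu\tau=\mu(\hD_k-\tau)$. The next proposition confirms this by completing a square.

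\begin{proposition}[Update Duration]\label{prop:duration}
Suppose that $\hD_k>0$ and that~\eqref{eq:noise} holds with $\beta<\mu$. Then
\begin{equation}\label{eq:phi}
\phi_k=\frac{\mu\hD_k-\gamma_k}{\nu+\mu},
\end{equation}
and
\begin{equation}\label{eq:rate}
g_k(\tau)\le-\tfrac12\,\mu(\nu+\mu)(\phi_k-\tau)\qquad\text{for }0\le\tau<\phi_k .
\end{equation}
\end{proposition}

\begin{proof}
Let $\phi>0$ be the right side of~\eqref{eq:phi}. Put $u=u_k$, $c=\hD_k-\tau$ and $\rho=\gamma_k+\nu\tau$, so that $B_k(\tau)=B(cu,\rho)$ and $\mu c-\rho=(\nu+\mu)(\phi-\tau)$. Since $\mu^2+\nu^2=1$, expanding the squares gives, for every $z$,
\begin{equation}\label{eq:square}
2c\bigl(\nu\|z\|-\ip{z}{u}\bigr)=\|z-cu\|^2-\mu^2c^2-\bigl(\|z\|-\nu c\bigr)^2 .
\end{equation}
If $0\le\tau<\phi$, then $0\le\rho<\mu c$, and~\eqref{eq:square} yields
\[
g_k(\tau)\le\frac{\rho^2-\mu^2c^2}{2c}\le-\frac{\mu}{2}(\mu c-\rho)=-\tfrac12\,\mu(\nu+\mu)(\phi-\tau)<0 .
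\]
If $\tau=\phi$, then $\rho=\mu c$. Take a unit vector $w\perp u$ and let $z_*=\nu c(\nu u+\mu w)$. Then $\|z_*-cu\|=\mu c$ and $\ip{z_*}{u}=\nu\|z_*\|$, so $g_k(\phi)\ge0$. By continuity, $\phi$ is the first zero of $g_k$.
\end{proof}

\subsection{Zeno Behavior, Number of Samples and Capture Time}

Define
\begin{equation}\label{eq:constants}
a=\frac{\mu-\beta}{\nu+\mu},\qquad
h=\frac{1+\beta-(1-\nu)a}{1-\beta},\qquad
p=\frac{(1-\nu)\mu}{1+\nu+2\mu}.
\end{equation}
Here $0<a\le1$, so $h\ge0$. Moreover,
\[
h<1\iff 2\beta<(1-\nu)a\iff\beta<p .
\]
From~\eqref{eq:noise} and~\eqref{eq:phi} we have
\begin{equation}\label{eq:sandwich}
a\hD_k\le\phi_k\le\hD_k .
\end{equation}
The following theorem contains Theorems~3.2 and~4.1 of~\cite{ANP} and the bounds that accompany them.

\begin{theorem}[No Zeno Behavior and Capture with Finitely Many Samples]\label{thm:main}
Let the pursuer use the policy~\eqref{eq:policy}, and let the samples satisfy~\eqref{eq:noise} with $0\le\beta<p$. Then the following hold for every motion of the evader.
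\begin{enumerate}
\item Every hold that begins before capture has duration $\phi_k\ge a\hD_k>a\epsilon/(1+\beta)$. Hence there is no Zeno behavior.
\item Consecutive samples satisfy $\max\{D_{k+1},\hD_{k+1}\}\le h\hD_k$. Capture occurs in finite time, within the first $N$ holds, where $N$ is the least positive integer with $h^N\hD_0\le\epsilon$. When $h>0$ and $\hD_0>\epsilon$, this is
\begin{equation}\label{eq:N}
N=\left\lceil\frac{\log(\epsilon/\hD_0)}{\log h}\right\rceil .
\end{equation}
\item If $\beta=0$, then $\Tcap\le(D_0-\epsilon)/(1-\nu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Before capture, $\epsilon<D_k\le(1+\beta)\hD_k$, so (i) follows from~\eqref{eq:sandwich}.

For $0\le\tau\le\phi_k$ we have $\hD_k-\tau\ge0$. Thus~\eqref{eq:disk} and the triangle inequality give
\begin{equation}\label{eq:triangle}
D(t_k+\tau)\le(1+\beta)\hD_k-(1-\nu)\tau .
\end{equation}
Taking $\tau=\phi_k\ge a\hD_k$ and using~\eqref{eq:compare}, we get
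\[
(1-\beta)\hD_{k+1}\le D_{k+1}\le(1-\beta)h\hD_k .
\]
This is the inequality in (ii). If capture has not occurred earlier, it gives $D_N\le h^N\hD_0\le\epsilon$, which proves (ii).

If $\beta=0$, then $\hD_k=D_k$, and applying~\eqref{eq:triangle} on successive holds gives $D(t)\le D_0-(1-\nu)t$ for $t\le\Tcap$. Setting $t=\Tcap$ proves (iii).
\end{proof}

\begin{remark}[Agreement with the Original Constants]
The formulas in~\cite{ANP} look different because they carry removable factors. Equation~(11) there reads
\[
\phi_k=\frac{\hD_k\nu\mu-\hD_k\mu^2+\gamma_k(\mu-\nu)}{2\nu^2-1}
=\frac{(\nu-\mu)(\mu\hD_k-\gamma_k)}{(\nu-\mu)(\nu+\mu)},
\]
which is~\eqref{eq:phi}. Since $\mu^2-4(1-\nu)^2=(1-\nu)(5\nu-3)$, the threshold in equation~(13) there is
\[
\frac{(1-\nu)\mu-2(1-\nu)^2}{5\nu-3}=\frac{(1-\nu)^2}{\mu+2(1-\nu)}=p .
\]
Our $h$ is their $h_\beta(\nu)$. The count~\eqref{eq:N} is their~(14), or their~(8) when $\beta=0$, and part~(iii) is their~(9). Finally, their lower bound on the duration is $\epsilon q$ with $q=(\mu-p)/(\nu+\mu)$, and it presumes $\hD_k\ge\epsilon$. Under that condition it follows from (i), because $a>q$. Parts (i) and (ii) thus apply whether the pursuit is stopped on the measured separation or on the true one.
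\end{remark}

\section{The Full Range of Allowable Errors}\label{se:error}

The restriction $\beta<p$ arises from tracking the measured separation, which pays for a measurement error at both ends of every hold. The true separation does not jump when a sample arrives, and~\eqref{eq:rate} controls it directly.

\begin{theorem}[Capture for All $\beta<\mu$]\label{thm:all}
Let the pursuer use the policy~\eqref{eq:policy}, and let the samples satisfy~\eqref{eq:noise} with $0\le\beta<\mu$. Put
\[
\kappa=\frac{\mu(\nu+\mu)a^2}{2(1+\beta)^2}=\frac{\mu(\mu-\beta)^2}{2(\nu+\mu)(1+\beta)^2}\in\bigl(0,\tfrac12\bigr].
\]
Then, for every motion of the evader, $D$ decreases strictly until capture, there is no Zeno behavior, and capture occurs in finite time, within the first
\[
\left\lceil\frac{2\log(\epsilon/D_0)}{\log(1-\kappa)}\right\rceil
\]
holds.
\end{theorem}

\begin{proof}
The function $R$ is locally Lipschitz, and $\dot R(t_k+\tau)\le g_k(\tau)$ almost everywhere on each hold. By~\eqref{eq:rate}, $D$ is strictly decreasing. By~\eqref{eq:compare} and~\eqref{eq:sandwich}, $\phi_k\ge aD_k/(1+\beta)$, which excludes Zeno behavior. Integrating~\eqref{eq:rate} over the hold gives
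\[
D_k^2-D_{k+1}^2\ge\tfrac12\,\mu(\nu+\mu)\phi_k^2\ge\kappa D_k^2 .
\]
Hence $D_n\le(1-\kappa)^{n/2}D_0$, and the count follows.
\end{proof}

\begin{remark}[Sharpness for This Policy]
If $\gamma_k\ge\mu\hD_k>0$, then the point $z_*$ from the proof of Proposition~\ref{prop:duration}, taken with $c=\hD_k$, lies in $B_k(0)$. Thus $g_k(0)\ge0$, and the sample certifies no interval on which $\dot R$ is negative. The threshold $\mu$ is therefore the limit of this triggering criterion. We make no claim about other pursuit strategies.
\end{remark}

\begin{remark}[Constant Error]
Suppose that every sample has the same error bound $\gamma_k=\gamma<\epsilon\mu/(1+\mu)$. Before capture we have $\hD_k>\epsilon-\gamma$, so~\eqref{eq:noise} holds with $\beta=\gamma/(\epsilon-\gamma)<\mu$, and Theorem~\ref{thm:all} applies. Since $p<\mu/(1+\mu)$, this includes the tolerance $\gamma<\epsilon p$ given in~\cite{ANP}.
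\end{remark}

\begin{remark}[Capture Time with Noise]
The hypothesis $\beta=0$ in Theorem~\ref{thm:main}(iii), which is also made in~\cite[Remark~3.3]{ANP}, cannot be dropped. Let the evader flee at speed $\nu$ along $e=z(0)/D_0$, and let the first error make $u_0\ne e$. Then $D(t)\ge\ip{z(t)}{e}>D_0-(1-\nu)t$ for all $t>0$, so $\Tcap>(D_0-\epsilon)/(1-\nu)$.
\end{remark}

\section{Conclusions}

The self-triggered policy of Aleem, Nowzari and Pappas samples again when the disk of possible relative positions reaches the boundary of a cone. One identity expresses this fact and gives the update duration, after which their guarantees follow from the triangle inequality. The identity also measures how fast the true separation falls, and so extends capture with finitely many samples to every relative error below $\sqrt{1-\nu^2}$.

\end{document}
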